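# The Exact Worst-Case Error of Sparse SOS Relaxations with Shared Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We determine, at every order $r$, the exact worst-case relative error of the sparse SOS (sum of squares) relaxation of Kojima and Muramatsu on the following class of problems. One block of variables is shared by all cliques and is coupled to the other variables only through the objective. It ranges over a sphere or, more generally, over the primitive idempotents of a simple Euclidean Jordan algebra. The other variables form a problem that the relaxation of order one solves, as a conic linear program does. The number and size of the cliques are unrestricted.

The worst-case error equals a normalized worst-case error of Lasserre's measure-based upper bounds. It is given by the extreme zeros of a Jacobi polynomial when the objective is linear in the shared block. For degree $d$ it is asymptotic to $(d\,j_\nu/2r)^2$, where $j_\nu$ is a Bessel zero.

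These results rest on a converse to the polynomial kernel method. For any compact shared domain and any finite-dimensional cone of multipliers, with unrestricted degree in the other variables, the best bound that the method can prove is the true worst case.

**Key words.**

Polynomial Optimization Problem, Correlative Sparsity, Sum of Squares, Euclidean Jordan Algebra, Polynomial Kernel Method, Jacobi Polynomial

## 1 Main result

Let $I_1,\dots,I_m$ be nonempty subsets of $\{1,\dots,n\}$, called cliques. For each $j$, let $\mathcal E_j$ be a Euclidean Jordan algebra with cone of squares $\mathcal E_{j+}$, and let $g_j$ be an $\mathcal E_j$-valued polynomial in $x_{I_j}$. We write $\mathbb R[\cdot]_r^2$ and $\mathcal E_j[\cdot]_r^2$ for the sums of squares and of Jordan squares of polynomials of degree at most $r$. We omit $r$ when the degree is unrestricted. Put

$$K=\{x: g_j(x_{I_j})\in\mathcal E_{j+}\ (j=1,\dots,m)\},\qquad \mathcal C_j=\mathbb R[x_{I_j}]^2+g_j\bullet\mathcal E_j[x_{I_j}]^2,\qquad \mathcal C=\sum_j\mathcal C_j .$$

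Three assumptions are in force throughout.

- (A1) $K$ is nonempty.
- (A2) The cliques cover $\{1,\dots,n\}$. For each $k<m$, the set $I_k\cap\bigcup_{j>k}I_j$ lies in one clique $I_s$ with $s>k$.
- (A3) Each $\mathcal C_j$ contains a polynomial whose nonnegativity set is compact.

Extending a theorem of Lasserre [13], Kojima and Muramatsu [11, Theorem 1] proved that under these assumptions

$$\text{every polynomial in }\textstyle\sum_j\mathbb R[x_{I_j}]\text{ that is positive on }K\text{ lies in }\mathcal C. \tag{1}$$

Their numerical example has cliques $\{j,j+1,n\}$, so one variable is shared along an arbitrarily long chain. We ask how accurate the relaxation of a given order is in the presence of shared variables.

Let $X\subset\mathbb R^N$ be nonempty and compact, and consider

$$\langle POP\rangle\qquad\text{minimize } f(x,v)=\sum_{j=1}^m f_j(x_{I_j},v)\quad\text{subject to } x\in K,\ v\in X .$$

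Let $f_*$ and $f^*$ be the minimum and maximum of $f$ on $K\times X$, and assume $f_*<f^*$. The *relative error* of a lower bound $\zeta$ is $(f_*-\zeta)/(f^*-f_*)$. With $r_j=\lceil\deg g_j/2\rceil$, the sparse relaxation of order $r$ [11, 21] is

$$\langle SOS\rangle_r\qquad \zeta_r=\sup\Big\{\zeta:\ f-\zeta\in\sum_{j=1}^m\big(\mathbb R[x_{I_j},v]_r^2+g_j\bullet\mathcal E_j[x_{I_j},v]_{r-r_j}^2\big)\Big\}.$$

Here polynomials that agree on $\mathbb R^n\times X$ are identified. For the unit sphere, this amounts to adding the constraints $\pm(\|v\|^2-1)\ge0$ to every clique.

Call $\langle POP\rangle$ *tame* if the following two conditions hold.

- Each $g_j$ has degree 1 or 2, and $f$ has degree at most 2 in $x$.
- Every linear combination of $1$ and the polynomials $f(\cdot,v)$, $v\in X$, that is positive on $K$ lies in $\mathcal C^{(1)}=\sum_j(\mathbb R[x_{I_j}]_1^2+g_j\bullet\mathcal E_{j+})$.

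In a tame problem the difficulty lies in the shared variables. If $f$ and the $g_j$ are affine in $x$, the problem is tame, because a conic linear program with a nonempty compact feasible set has no duality gap. Maximizing the Euclidean norm over a bounded polyhedron or spectrahedron is an example.

Let $E_r(X,d)$ be the supremum of the relative error of $\zeta_r$ over all tame problems of degree at most $d$ in $v$.

Let $V_k$ be the space of functions on $X$ given by polynomials of degree at most $k$. Let $V_k^+$ be its cone of nonnegative functions, and let $\Sigma_k$ be the cone of sums of squares of elements of $V_k$.

Now let $\mathcal J$ be a simple Euclidean Jordan algebra of rank $\rho\ge2$ and Peirce constant $a$, with inner product $u\bullet v=\operatorname{tr}(u\circ v)$; see [6]. Let $\Omega$ be its set of primitive idempotents and $\mu$ the invariant probability measure on $\Omega$. The case $\rho=2$, $a=N-1$ is the sphere $S^{N-1}$, up to an affine identification. The other cases are the real, complex and quaternionic projective spaces and the Cayley plane.

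Let $P_r$ be the monic orthogonal polynomial of degree $r$ for the probability density

$$\omega(t)\propto t^{a/2-1}(1-t)^{\nu}\quad(0<t<1),\qquad \nu=a(\rho-1)/2-1 .$$

Denote its smallest and largest zeros by $t_r^-$ and $t_r^+$. For a polynomial $p$ on $\Omega$, Lasserre's measure-based bounds [14] are

$$\underline p_k=\min\int p\sigma\,d\mu,\qquad \overline p_k=\max\int p\sigma\,d\mu\qquad\Big(\sigma\in\Sigma_k,\ \int\sigma\,d\mu=1\Big).$$

**Theorem 1** *Let $d\ge1$ and $2r-2\ge d$.*

1. *With $p$ ranging over the nonconstant elements of $V_d$,*
$$E_r(\Omega,d)=\sup_p\frac{\underline p_{r-1}-\min_\Omega p}{\overline p_{r-1}-\underline p_{r-1}} .$$
2. $\displaystyle E_r(\Omega,1)=\frac{1-t_r^+}{t_r^+-t_r^-}.$
3. *Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. For fixed $\Omega$ and $d$,*
$$\lim_{r\to\infty}r^2E_r(\Omega,d)=\frac{d^2j_\nu^2}{4}.$$
4. *If only problems with $f$ and all $g_j$ affine in $x$ are admitted, the worst-case error lies between $E_{r+1}(\Omega,d)$ and $E_r(\Omega,d)$. In particular, assertion 3 holds for this subclass.*

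For $d=1$ we can write $f=F(x)\bullet v$, and the problem is to minimize the smallest eigenvalue of a $\mathcal J$-valued polynomial $F$. On the circle, assertion 2 reads $E_r=\frac12(\sec\frac{\pi}{2r}-1)$.

The principle behind Theorem 1 needs neither symmetry nor tameness. Let $W$ be a finite-dimensional space of continuous functions on $X$ that contains the constants, and put

$$D=\{p\in W:0\le p\le1\text{ on }X\}.$$

Let $B$ be a finite-dimensional closed convex cone of nonnegative continuous functions on $X$, with $1\in B$. The *kernel constant* $\kappa(W,B)\in[0,\infty]$ is the infimum of all $\delta\ge0$ for which there is a finite identity

$$p+\delta=\sum_i\ell_i(p)\,\sigma_i\quad\text{for all }p\in W, \tag{2}$$

where $\sigma_i\in B$ and each $\ell_i$ is an affine function on $W$ that is nonnegative on $D$.

The polynomial kernel method [5, 19] produces identities of this type. It chooses an integral operator $\mathbf K$ with kernel sections in $B$ such that $\mathbf K^{-1}(p+\delta)\ge0$ for all $p\in D$. It then writes $p+\delta=\mathbf K(\mathbf K^{-1}(p+\delta))$.

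For problems with $f_j\in\mathbb R[x_{I_j}]\otimes W$, define two lower bounds on $f_*$.

- $\zeta'(B)$ is the supremum of all $\zeta$ such that $f-\zeta$ is a finite sum of products $s(x)\sigma(v)$ with $s\in\mathcal C$ and $\sigma\in B$.
- $\zeta''(B)$ is the supremum of all $\zeta$ for which there are arbitrary functions $H_j$ with

$$f(x,\cdot)-\zeta=\sum_jH_j(x_{I_j},\cdot),\qquad H_j(x_{I_j},\cdot)\in B\qquad(x\in K). \tag{3}$$

Clearly $\zeta'(B)\le\zeta''(B)\le f_*$. For $B=\Sigma_k$, the sparse relaxation with squares of degree at most $k$ in $v$ and unrestricted degree in $x$ lies between these two bounds.

**Theorem 2** *Over all problems with $f_j\in\mathbb R[x_{I_j}]\otimes W$, the worst-case relative errors of $\zeta'(B)$ and of $\zeta''(B)$ both equal $\kappa(W,B)$. The same holds over the subclass in which $I_j=\{j,j+1\}$, the objective is affine in $x$, and the constraints are scalar and of degree at most two.*

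For sparse hierarchies, upper bounds on the error were obtained in [12], and exactness was characterized in [18]. Miller, Wang and Guo [16] showed that the sparse matrix hierarchy, which keeps the degree in a shared eigenvector at two, need not converge. Guo [7] restored convergence under a commutation condition.

For dense hierarchies, kernel bounds of order $r^{-2}$ are not sharp: the announcement [3] gives $O(r^{-4})$ for each fixed problem on the sphere. Exact errors are known for particular univariate instances [8]. We are not aware of an earlier formula for the worst-case error of a sparse hierarchy at every order.

Our upper bounds use the established kernel technique. Extreme zeros of orthogonal polynomials enter it in [5, 17], and enter the analysis of measure-based bounds in [4]. Factorizations of the form (2) also occur in the theory of joint measurability [2]. The new ingredient is the matching lower bound. Its proof adapts Lindenstrauss's linearization of Lipschitz maps by averaging [15] to the terms exchanged between neighbouring cliques.

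Section 2 proves Theorem 2 and bounds $E_r(X,d)$ by kernel constants. Section 3 evaluates these constants on $\Omega$ and proves Theorem 1.

## 2 Proof

### 2.1 Three families of test problems

Fix $\eta\in(0,1)$ and put $p^\eta=\eta/2+(1-\eta)p$. The set $D$ is a convex body in $W$ with the constant $1/2$ in its interior. Hence $D^\eta=\{p^\eta:p\in D\}$ lies in the interior of $D$.

Choose a basis of $W$ that contains $1$, and a polytope

$$\Delta=\{p\in W:\ell_i(p)\ge0\ (i=1,\dots,q)\},\qquad D^\eta\subset\Delta\subset D,$$

whose nonconstant affine functions $\ell_i$ are rational in this basis. We list one of them twice. Since $\Delta$ is bounded, we can rescale the $\ell_i$ by positive rationals so that $\sum_i\ell_i=1$.

The affine map $p\mapsto(\ell_i(p))_i$ is injective. Its image lies in the hyperplane $\sum_iy_i=1$ and spans a proper rational subspace $L\subset\mathbb R^q$. Let $h=q-\dim L$, and choose $w_1,\dots,w_q\in\mathbb Z^h$ such that

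$$\sum_iy_iw_i=0\iff y\in L .$$

The rule $(\ell_i(p))_i\mapsto p$ defines a linear map $L\to W$. Extending it to $\mathbb R^q$ gives $c_1,\dots,c_q\in W$ with

$$\sum_{i=1}^q\ell_i(p)=1,\qquad\sum_{i=1}^q\ell_i(p)w_i=0,\qquad\sum_{i=1}^q\ell_i(p)c_i=p\qquad(p\in W). \tag{4}$$

Put $w_0=0$ and $c_0=1/2\in\Delta$. A point of $L$ whose coordinates sum to one has the form $(\ell_i(p))_i$. Together with the convexity of $\Delta$, this gives

$$y\ge0,\quad\sum_{i=0}^qy_i=1,\quad\sum_{i=0}^qy_iw_i=0\quad\Longrightarrow\quad\sum_{i=0}^qy_ic_i\in\Delta. \tag{5}$$

The numbers $\ell_i(1/2)$ are positive rationals. By (4), the semigroup generated by the $w_i$ is therefore a group. After a change of coordinates we may assume that it is $\mathbb Z^h$.

Let $T$ be a positive integer, and take an integer $M>T(q+1)\max_i\|w_i\|_\infty$. We define three problems with the same objective

$$f=\frac1T\sum_{\tau=1}^T\sum_{i=0}^qy_{\tau i}\,c_i(v).$$

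An equation counts as two inequalities.

**(a) A linear chain.** The $\tau$th clique consists of $z_{\tau-1},z_\tau\in\mathbb R^h$ and $y_\tau\in\mathbb R^{q+1}$. Its constraints are

$$y_\tau\ge0,\qquad\sum_iy_{\tau i}=1,\qquad z_\tau=z_{\tau-1}+\sum_iy_{\tau i}w_i,\qquad z_{\tau-1},z_\tau\in[-M,M]^h .$$

The first clique also imposes $z_0=0$, and the last imposes $z_T=0$. Condition (A3) follows by applying the identity

$$2M(M^2-z^2)=(M+z)^2(M-z)+(M-z)^2(M+z)$$

to each variable.

**(b) The squared chain.** In (a), replace each of the nonnegative quantities $y_{\tau i}$ and $z_{\tau l}+M$ by the square of a new variable. The objective and the constraints are then even and of degree two in the new variables, and (A3) is immediate. The problem is tame by Farkas' lemma applied to the polytope in (a).

**(c) A chain with cliques $\{j,j+1\}$.** We use the familiar encoding of a subset-sum equation by partial sums; see, for example, [1]. Put

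$$\gamma_i=1+\sum_{l=1}^hM^lw_{il}\ne0,\qquad n=T(q+1)+1 .$$

For $j=(\tau-1)(q+1)+i+1$, impose

$$(x_{j+1}-x_j)(x_{j+1}-x_j-\gamma_i)=0,$$

and let $y_{\tau i}$ stand for $(x_{j+1}-x_j)/\gamma_i\in\{0,1\}$. Impose also $x_1=0$, $x_n=T$, and a redundant ball constraint in each clique. On the feasible set,

$$\Big(\sum_{\tau,i}y_{\tau i}-T\Big)+\sum_{l=1}^hM^l\sum_{\tau,i}y_{\tau i}w_{il}=0 .$$

Each coefficient of a power of $M$ is an integer of absolute value less than $M$, so all of them vanish.

In all three problems the averages $T^{-1}\sum_\tau y_{\tau i}$ satisfy the hypothesis of (5). Hence

$$0\le f\le1\quad\text{on }K\times X. \tag{6}$$

A *loop* of length $T$ is a sequence $(i_1,\dots,i_T)$ in $\{0,\dots,q\}$ with $\sum_\tau w_{i_\tau}=0$. Its positions are $z_\tau=w_{i_1}+\dots+w_{i_\tau}$.

Every loop gives a feasible point of each problem: set $y_{\tau i}=1$ for $i=i_\tau$ and $y_{\tau i}=0$ otherwise, and take nonnegative square roots in (b). At this point, the variables of the clique or cliques with index $\tau$ depend only on $(\tau,z_{\tau-1},i_\tau)$.

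### 2.2 Proof of Theorem 2

The lower bounds rest on the following lemma.

**Lemma 3** *Let $B$ be a closed convex cone containing no line in a finite-dimensional space $V$, and let $b_0,\dots,b_q\in V$. Suppose that for infinitely many $T$ there are $H_\tau(z,i)\in B$ such that*

$$\sum_{\tau=1}^Tb_{i_\tau}=\sum_{\tau=1}^TH_\tau(z_{\tau-1},i_\tau)\quad\text{for every loop of length }T. \tag{7}$$

*Then there is a linear map $G:\mathbb R^h\to V$ with $b_i+Gw_i\in B$ for all $i$.*

*Suppose in addition that a subspace $V'$ contains all $b_i$, and that for each $T$ and $\tau$ the class of $H_\tau(z,i)$ modulo $V'$ is independent of $(z,i)$. Then $G$ can be chosen with values in $V'$.*

*Proof:* See Section 2.3. □

**Upper bound.** Normalize $f_*=0$ and $f^*=1$, and take an identity (2), discarding any $\ell_i$ that vanishes identically. For $x\in K$ the function $f(x,\cdot)^\eta$ is interior to $D$. Hence

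$$s_i(x)=\ell_i\big(f(x,\cdot)^\eta\big)$$

is positive on $K$. This polynomial belongs to $\sum_j\mathbb R[x_{I_j}]$, so $s_i\in\mathcal C$ by (1). Identity (2) gives

$$(1-\eta)f+\eta/2+\delta=\sum_is_i(x)\sigma_i(v). \tag{8}$$

Letting $\eta\to0$ shows that $\zeta'(B)\ge-\delta$. Both relative errors are therefore at most $\kappa(W,B)$.

**Lower bound.** Let $0\le\delta<\kappa(W,B)$, and choose $\eta$ so small that

$$\frac{\delta+\eta/2}{1-\eta}<\kappa(W,B). \tag{9}$$

Take any one of the families (a), (b), (c). Suppose that (3) holds with $\zeta=-\delta$ for infinitely many $T$. Evaluate (3) at the points given by loops, multiply by $T$, and collect the cliques with the same index $\tau$. This yields (7) with $b_i=c_i+\delta$.

Lemma 3 provides $\sigma_i=c_i+\delta+Gw_i\in B$. By (4),

$$\sum_{i=1}^q\ell_i(p)\sigma_i=p+\delta\qquad(p\in W).$$

Substitute $p^\eta$ for $p$ and divide by $1-\eta$. The functions $p\mapsto\ell_i(p^\eta)$ are nonnegative on $D$, because $D^\eta\subset\Delta$. We have thus obtained an identity (2) with constant $(\delta+\eta/2)/(1-\eta)$, which contradicts (9).

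So (3) fails with $\zeta=-\delta$ for all large $T$. Since $1\in B$, it also fails for every larger $\zeta$, and $\zeta''(B)\le-\delta$. By (6), $f$ is nonconstant on $K\times X$, since otherwise $f+\delta$ would be a nonnegative constant there and (3) would hold. Again by (6), the relative error is at least $\delta$.

Using family (c) completes the proof of Theorem 2. □

For $\langle SOS\rangle_r$, the squared chain gains two degrees over this argument.

**Lemma 4** *For every compact $X$ and $2r-2\ge d$,*

$$\kappa(V_d,V_{2r-2}^+)\le E_r(X,d)\le\kappa(V_d,\Sigma_{r-1}).$$

*The worst-case error of $\zeta_r$ over problems with $f$ and all $g_j$ affine in $x$ is at least $\kappa(V_d,V_{2r}^+)$.*

*Proof:* Every linear functional on $V_d$ is a linear combination of evaluations. For a tame problem, the polynomials $s_i$ in (8) therefore lie in $\mathcal C^{(1)}$. The product of an element of $\mathcal C^{(1)}$ and an element of $\Sigma_{r-1}$ belongs to the cone of $\langle SOS\rangle_r$. This proves the upper bound.

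A feasible solution of $\langle SOS\rangle_r$ gives $f+\delta=\sum_jS_j(x_{I_j},v)$, where each $S_j$ has total degree at most $2r$ and is nonnegative on $K\times X$. This is (3) with $B=V_{2r}^+$. Family (a) now gives the last assertion.

For the remaining inequality, take $\delta<\kappa(V_d,V_{2r-2}^+)$, choose $\eta$ as in (9) for this cone, and use family (b). Suppose that decompositions $f+\delta=\sum_jS_j$ as above exist for infinitely many $T$. Since $f$ is even in $x$ and $K=-K$, we may replace each $S_j$ by its even part in $x$.

Every monomial of $S_j$ that involves $x$ then has degree at least two in $x$, and so has degree at most $2r-2$ in $v$. Thus the class of $S_j(x_{I_j},\cdot)$ modulo $V_{2r-2}$ does not depend on $x$. The second part of Lemma 3 applies with $B=V_{2r}^+$ and $V'=V_{2r-2}$. It gives

$$\sigma_i\in V_{2r}^+\cap V_{2r-2}=V_{2r-2}^+,$$

and we reach the same contradiction as before. Hence $\zeta_r\le-\delta$ for large $T$, and (6) finishes the proof. □

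### 2.3 Proof of Lemma 3

Write $b\preceq b'$ when $b'-b\in B$. As $B$ is closed and contains no line, we have the following fact:

$(*)$ if $b\preceq b'\preceq b''$ and $b,b''$ stay bounded, then $b'$ stays bounded.

*Step 1: potentials.* Fix $T$. If some loop has $z_\tau=z$, put

$$Q_\tau(z)=\sum_{l\le\tau}\big(b_{i_l}-H_l(z_{l-1},i_l)\big)=-\sum_{l>\tau}\big(b_{i_l}-H_l(z_{l-1},i_l)\big).$$

The two expressions agree by (7). The first $\tau$ steps of one such loop can be joined to the remaining steps of another. Hence $Q_\tau(z)$ does not depend on the loop. From the definition,

$$Q_\tau(z)\preceq\sum_{l\le\tau}b_{i_l},\qquad-Q_\tau(z)\preceq\sum_{l>\tau}b_{i_l}. \tag{10}$$

Whenever some loop has $z_{\tau-1}=z$ and $i_\tau=i$, we also have

$$b_i+Q_{\tau-1}(z)-Q_\tau(z+w_i)=H_\tau(z,i)\succeq0. \tag{11}$$

*Step 2: averaging in time.* Let $s=\lfloor\sqrt T\rfloor$ and fix $z\in\mathbb Z^h$. The $w_i$ generate $\mathbb Z^h$ as a semigroup, and $w_0=0$. For large $T$, each of $z$ and $z+w_i$ can therefore be reached from $0$, and led back to $0$, in any prescribed number of steps that is at least $s$. So (11) holds for $s<\tau\le T-s$.

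Let $\bar Q(z)$ be the average of $Q_\tau(z)$ over this range. Averaging (11) gives

$$b_i+\bar Q(z)-\bar Q(z+w_i)+\frac{Q_s(z)-Q_{T-s}(z)}{T-2s}\succeq0 .$$

By (10), the numerator is bounded above in the order $\preceq$ by a sum of $2s$ vectors from $\{b_0,\dots,b_q\}$. Consequently

$$\bar Q(z+w_i)-\bar Q(z)\preceq b_i+\varepsilon_T(z), \tag{12}$$

where $\varepsilon_T(z)\in V$ tends to $0$ as $T\to\infty$.

Add (12) along a fixed walk from $0$ to $z$, and along a fixed walk from $z$ to $0$. By $(*)$, $\bar Q(z)-\bar Q(0)$ stays bounded as $T\to\infty$. Along a diagonal subsequence it converges for every $z$. The limit $\Phi:\mathbb Z^h\to V$ satisfies

$$b_i+\Phi(z)-\Phi(z+w_i)\in B\qquad(z\in\mathbb Z^h,\ i=0,\dots,q). \tag{13}$$

Under the additional hypothesis, the class of $Q_\tau(z)$ modulo $V'$ is independent of $z$. In that case $\Phi$ takes its values in $V'$.

*Step 3: averaging in space.* Fix $w\in\mathbb Z^h$, and write both $w$ and $-w$ as sums of the $w_i$. By (13) and $(*)$, the function $z\mapsto\Phi(z)-\Phi(z+w)$ is bounded on $\mathbb Z^h$.

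Let $\mathfrak M$ be the limit, along a free ultrafilter, of the averages over the cubes $\{-R,\dots,R\}^h$. On bounded functions, $\mathfrak M$ is linear and translation invariant. Define

$$Gw=\mathfrak M_z\big(\Phi(z)-\Phi(z+w)\big).$$

Translation invariance gives $G(w+w')=Gw+Gw'$, so $G$ extends to a linear map on $\mathbb R^h$. Since $B$ is closed and convex, applying $\mathfrak M$ to (13) gives $b_i+Gw_i\in B$. If $\Phi$ has values in $V'$, so has $G$. □

## 3 The exact error of $\langle SOS\rangle_r$

We first rewrite (2). The affine functions $p\mapsto p(u)$ and $p\mapsto1-p(u)$, for $u\in X$, define $D$. They form a compact set, and all take the value $1/2$ at $p=1/2$. The convex cone they generate is therefore closed. By separation, it consists of all affine functions that are nonnegative on $D$. Hence (2) is equivalent to the existence of finitely many $u_i\in X$ and $\sigma_i^\pm\in B$ with

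$$p=\sum_ip(u_i)(\sigma_i^+-\sigma_i^-)\quad(p\in W),\qquad\sum_i\sigma_i^-=\delta. \tag{14}$$

Now let $X=\Omega$. We use two standard facts [9, 10].

- The automorphism group of $\mathcal J$ acts transitively on the pairs $(u,v)\in\Omega^2$ with a given value of $u\bullet v\in[0,1]$. For fixed $u$, the distribution of $u\bullet v$ under $\mu$ has density $\omega$.
- The average of $p\in V_k$ over the stabilizer of $u$ has the form $v\mapsto p_u(u\bullet v)$, where $p_u$ is a univariate polynomial of degree at most $k$. Clearly $p_u(1)=p(u)$.

Let $\Pi_k$ be the cone of univariate polynomials of degree at most $2k$ that are nonnegative on $[0,1]$. Then

$$\sigma\in\Pi_k,\ u\in\Omega\quad\Longrightarrow\quad\big(v\mapsto\sigma(u\bullet v)\big)\in\Sigma_k. \tag{15}$$

Indeed, Lukács' theorem [20] gives $\sigma=q_1^2+t(1-t)q_2^2$ with $\deg q_1\le k$ and $\deg q_2\le k-1$. Put $t=u\bullet v$, and let $v_{1/2}$ be the component of $v$ in the Peirce $\frac12$-space of $u$. Then

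$$t=u\bullet(v\circ v)=v\bullet(u\circ v)=t^2+\tfrac12\|v_{1/2}\|^2 .$$

So $t(1-t)$ is a sum of squares of linear forms in $v$, and (15) follows.

Call a univariate polynomial $\varphi$ of degree at most $d$ *$k$-admissible* if

$$0\le\int_0^1\varphi\sigma\omega\le\int_0^1\sigma\omega\qquad\text{for all }\sigma\in\Pi_k .$$

**Lemma 5** *If $2k\ge d$, then on $\Omega$*

$$\kappa(V_d,V_{2k}^+)=\kappa(V_d,\Sigma_k)=\sup\{-\varphi(1):\varphi\text{ is }k\text{-admissible}\}.$$

*Proof:* Let $\Lambda$ be the infimum of $\int\sigma^-\omega$ over all $\sigma^\pm\in\Pi_k$ such that

$$\int\varphi\,(\sigma^+-\sigma^-)\,\omega=\varphi(1)\quad\text{whenever }\deg\varphi\le d. \tag{16}$$

This conic program is feasible because $2k\ge d$. Its dual is the supremum in the statement, and $\varphi=1/2$ is strictly feasible for the dual. Hence that supremum equals $\Lambda$.

Let $\sigma^\pm$ satisfy (16). For $p\in V_d$ and $v\in\Omega$,

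$$\int p(u)\,(\sigma^+-\sigma^-)(u\bullet v)\,d\mu(u)=\int p_v\,(\sigma^+-\sigma^-)\,\omega=p(v).$$

Moreover $\int\sigma^-(u\bullet v)\,d\mu(u)=\int\sigma^-\omega$ for every $v$. By Carathéodory's theorem, $\mu$ can be replaced by a finitely supported positive measure with the same integrals on $V_{2k+d}$. In view of (15), we obtain (14) with $B=\Sigma_k$ and $\delta=\int\sigma^-\omega$. Thus $\kappa(V_d,\Sigma_k)\le\Lambda$.

Conversely, suppose that (14) holds with $B=V_{2k}^+$. Put

$$\sigma^\pm=\sum_i(\sigma_i^\pm)_{u_i}\in\Pi_k .$$

Then $\int\sigma^-\omega=\delta$. Apply (14) to the function $u\mapsto\varphi(u\bullet v)$ and evaluate at $v$. This gives

$$\varphi(1)=\sum_i\varphi(u_i\bullet v)\,(\sigma_i^+-\sigma_i^-)(v).$$

Integration over $v$ yields (16). Therefore $\Lambda\le\kappa(V_d,V_{2k}^+)\le\kappa(V_d,\Sigma_k)$. □

Lemmas 4 and 5 give

$$E_r(\Omega,d)=\sup\{-\varphi(1):\varphi\text{ is }(r-1)\text{-admissible}\}. \tag{17}$$

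By Lukács' theorem, the right-hand side is a semidefinite program with $d+1$ variables and four blocks of size at most $r$.

**Lemma 6** *Let $r\ge2$, let $s$ be a zero of $P_r$, and put $Q=P_r/(t-s)$. The probability density proportional to $Q^2\omega$ has mean $s$ and variance at most $s(1-s)/(2r-2)$.*

*Proof:* By orthogonality, $\int(t-s)Q^2\omega=\int P_rQ\omega=0$. So the mean is $s$, and the variance is $\int P_r^2\omega\big/\int Q^2\omega$.

Put $\chi=t(1-t)$ and $\beta=a\rho/2$. Then $(\chi\omega)'=(a/2-\beta t)\omega$ and $(P_rQ)'=Q^2+2P_rQ'$. Integration by parts gives

$$\int\chi\,(Q^2+2P_rQ')\,\omega=\int(\beta t-a/2)\,P_rQ\,\omega=\beta\int P_r^2\omega .$$

The polynomial $\chi Q'$ has degree $r$ and leading coefficient $-(r-1)$. Hence $\int\chi P_rQ'\omega=-(r-1)\int P_r^2\omega$, and

$$\int\chi Q^2\omega=(\beta+2r-2)\int P_r^2\omega .$$

Since $\chi$ is concave, the left-hand side is at most $\chi(s)\int Q^2\omega$. □

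**Proof of Theorem 1.** Put $k=r-1$.

*Assertion 1.* Let $p\in V_d$ be nonconstant. Since $\Sigma_k$ spans $V_{2k}\supset V_d$, we have $\underline p_k<\overline p_k$. Normalize these numbers to $0$ and $1$, and let $u$ minimize $p$. By (15), $p_u$ is $k$-admissible, and the quotient in assertion 1 equals $-p_u(1)$.

Conversely, let $\varphi$ be $k$-admissible with $\varphi(1)<0$, and put $p(v)=\varphi(u\bullet v)$. For $\sigma\in\Sigma_k$ we have $\int p\sigma\,d\mu=\int\varphi\sigma_u\omega$ with $\sigma_u\in\Pi_k$. Hence $0\le\underline p_k<\overline p_k\le1$, and the quotient for $p$ is at least $-\varphi(1)$. Now apply (17).

*Assertion 2.* Gauss quadrature at the zeros of $P_r$ has positive weights and is exact in degree $2r-1$. Thus $\int t\sigma\omega\big/\int\sigma\omega\in[t_r^-,t_r^+]$ for nonzero $\sigma\in\Pi_k$. Both ends are attained by Lemma 6.

An affine $\varphi$ is therefore admissible exactly when $\varphi(t_r^\pm)\in[0,1]$. The value $-\varphi(1)$ is largest when $\varphi(t_r^-)=1$ and $\varphi(t_r^+)=0$, which gives the formula.

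*Assertion 3.* Let $l=r+\lfloor d/2\rfloor$, so that $2l-1\ge2k+d$. Let $\xi$ be the increasing affine map from $[t_l^-,t_l^+]$ onto $[-1,1]$, and let $T_d$ be the Chebyshev polynomial. Put

$$\varphi=\tfrac12\,(1-T_d\circ\xi).$$

This polynomial takes values in $[0,1]$ at the zeros of $P_l$, so it is $k$-admissible by Gauss quadrature. Since $T_d(1+y)\ge1+d^2y$ for $y\ge0$,

$$E_r(\Omega,d)\ge d^2\,\frac{1-t_l^+}{t_l^+-t_l^-}. \tag{18}$$

For the upper bound, let $\varphi$ be $k$-admissible, and write $\|\cdot\|$ for the supremum norm on $[0,1]$. Markov's inequality gives $\|\varphi'\|\le2d^2\|\varphi\|$ and $\|\varphi''\|\le4d^4\|\varphi\|$. Test $\varphi$ against the density of Lemma 6 and use Taylor's formula. At each zero $s$ of $P_r$ we get

$$\operatorname{dist}\big(\varphi(s),[0,1]\big)\le\frac{d^4\|\varphi\|\,s(1-s)}{r-1}. \tag{19}$$

The zeros become dense in $[0,1]$ as $r\to\infty$ [20, Theorem 6.1.1]. It follows that $\|\varphi-\frac12\|\le\frac12+o(1)\|\varphi\|$, and hence $\|\varphi-\frac12\|\le\frac12+o(1)$, uniformly over admissible $\varphi$. Markov's inequality applied to $\varphi-\frac12$ now gives $\|\varphi'\|\le d^2+o(1)$. Using (19) at $s=t_r^+$,

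$$-\varphi(1)\le-\varphi(t_r^+)+\|\varphi'\|(1-t_r^+)\le\big(d^2+o(1)\big)(1-t_r^+).$$

Finally, $t_r^-\to0$ and $r^2(1-t_r^+)\to j_\nu^2/4$ [20, Theorem 8.1.1]. Together with (17) and (18), this proves assertion 3.

*Assertion 4.* These problems are tame, which gives the upper bound. By Lemma 4, their worst-case error is at least $\kappa(V_d,V_{2r}^+)$. By Lemma 5 and (17), this constant equals $E_{r+1}(\Omega,d)$. □

Table 1 lists some values given by assertion 2.

Table 1: The worst-case relative error $E_r(S^{N-1},1)$

| | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| $N=2$ | 0.2071 | 0.0774 | 0.0412 |
| $N=3$ | 0.3660 | 0.1455 | 0.0806 |
| $N=10$ | 1.0811 | 0.5000 | 0.3092 |

## 4 Concluding remarks

Theorem 2 and Lemma 5 also settle problems that are not tame, provided the degree in $x$ is left free. With squares of degree at most $k\ge d/2$ in $v\in\Omega$, the worst-case error is exactly $E_{k+1}(\Omega,d)$. Cliques consisting of $x_j$, $x_{j+1}$ and $v$ already approach this value.

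Since $B$ is arbitrary in Theorem 2, the theorem also limits what other bases can achieve, such as rational or piecewise polynomial ones.

**Corollary 7** *Let $X=S^{N-1}$ and $W=V_1$. If $B$ spans a space of dimension $R\ge2$, then the worst-case relative error $\kappa$ of $\zeta''(B)$ satisfies*

$$1+2\kappa\ge\sqrt{N/(2\ln R)} .$$

*Proof:* Take an identity (14). List the pairs $(u_i,\sigma_i^+/(1+2\delta))$ and $(-u_i,\sigma_i^-/(1+2\delta))$ as $(e_l,\theta_l)$, omitting those with $\theta_l=0$. Applying (14) to the constant $1$ and to linear functions gives

$$\sum_l\theta_l=1,\qquad\sum_l\theta_l(v)\langle e_l,v\rangle=\frac1{1+2\delta}.$$

Put $\pi_l=\int\theta_l\,d\mu$. The operator $\psi\mapsto\sum_l\pi_l^{-1}\theta_l\int\theta_l\psi\,d\mu$ on $L^2(\mu)$ is a self-adjoint Markov operator of rank at most $R$. Its trace $\sum_l\pi_l^{-1}\int\theta_l^2\,d\mu$ is therefore at most $R$.

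Let $\mathbb E$ denote expectation over pairs $(l,v)$ with law $\theta_l(v)\,d\mu(v)$. Jensen's inequality gives $\mathbb E\ln(\theta_l/\pi_l)\le\ln R$. For $\lambda>0$ it also gives

$$\frac\lambda{1+2\delta}-\mathbb E\ln\frac{\theta_l}{\pi_l}\le\ln\sum_l\pi_l\int\exp\big(\lambda\langle e_l,v\rangle\big)\,d\mu\le\frac{\lambda^2}{2N}.$$

Take $\lambda=\sqrt{2N\ln R}$ and apply Theorem 2. □

Thus a bounded worst-case error requires exponentially many functions of the shared variables, however these functions are chosen.

Our results are worst-case statements over a class of problems. The extremal problems depend on $r$ and on the tolerance, and we give no bound on their number of cliques. In families (a) and (b), the clique size also depends on these parameters. In particular, Theorem 1 does not assert that a fixed problem converges at the rate $r^{-2}$.

For shared domains other than $\Omega$, we obtain for $\langle SOS\rangle_r$ only the two-sided bound of Lemma 4. Constraints that couple $v$ with $x$ are not covered.
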